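\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{pp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem{as}{Assumption}[section]

\begin{document}
\title{{\Large\textbf{A Short Proof of Identification by the Surrogate Maximum Score}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum score criterion for binary choice is discontinuous, and its estimator has nonstandard asymptotics.
\citet*{llsw} give conditions under which a strictly concave surrogate criterion has a unique maximizer that is a positive multiple of the true coefficient and maximizes the original score.
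We prove their theorem, with the same hypotheses and conclusions, in three short paragraphs that use no lemma and no case analysis.
We also shorten the route from primitive conditions.
In a single-index model, one chain of inequalities gives both the direction and the sign of the maximizer, without any separation condition.
Root-$n$ asymptotic normality follows at an interior maximizer.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Maximum score estimation \citep{manski1975,manski1985} recovers the coefficients of a binary choice model, up to scale, from a median restriction on the error.
The price of so weak a restriction is a discontinuous criterion, a cube-root rate, and a non-Gaussian limit \citep{kim1990}.
Smoothing the criterion restores normality, though at a nonparametric rate \citep{horowitz1992}.

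In statistical learning, the usual remedy for the discontinuity is a convex surrogate loss \citep{zhang2004,bartlett2006}.
\citet*{llsw}, henceforth LLSW, apply this remedy to linear classifiers.
Their Theorem 1 states that the surrogate criterion has a unique maximizer and that, under two high-level conditions, this maximizer identifies the true coefficient up to positive scale.
They go on to give primitive conditions and to derive root-$n$ asymptotic normality.

The primitive conditions belong to an older literature on misspecified likelihoods.
\citet{ruud1983} links proportionality of slopes to linearity of the conditional mean of the covariates.
\citet{li1989} obtain proportionality for general convex criteria from the conditional Jensen inequality.
\citet{vijaykumar2022} treat optimization over a ball with rotation-invariant covariates.
These results do not settle the sign of the multiple.
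\citet{zhou2022} obtain a positive multiple for the squared hinge loss with Gaussian covariates.
\citet*{chang2025} obtain one for quasi-likelihoods through a three-step analysis of the first-order conditions.
They allow an intercept and uncentered covariates, which our Section \ref{sec:sufficient2} does not.

This paper gives a simpler proof of Theorem 1 of LLSW, whose own proof is the only one we know.
We attach the sign of the outcome to the covariate, so that the surrogate criterion has one term instead of two.
We then compute the scale factor at a single point, where it is a ratio of two negative numbers.
The original proof is already elementary, and the gain consists in removing steps from it; Section \ref{sec:comparison} says which.

Much of the difficulty of identification lies in verifying the theorem's second condition, so we treat that step as well.
There the signed covariate reduces the argument to one chain of inequalities, \eqref{eq:chain} below.
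Its middle link is the Jensen step of \citet{li1989}, also used by LLSW, and its two ends determine the sign.
Two auxiliary statements of LLSW need adjustment at the boundary of the parameter set, as we explain where they arise.
Their Theorem 1 needs none.

\bigskip\noindent
{\bf Organization:}
Section \ref{sec:setup} fixes notation, and Section \ref{sec:main} states the theorem.
Section \ref{sec:primitive} treats primitive conditions, Section \ref{sec:estimation} treats the estimator, and Section \ref{sec:conclusion} sums up.
The appendix contains the proofs.
Appendix \ref{sec:proof_main} is the entire proof of the theorem and uses nothing from Sections \ref{sec:primitive} and \ref{sec:estimation}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Maximum Score and Surrogate Criteria}\label{sec:setup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $(Y,X)$ take values in $\{0,1\}\times\R^d$, and put $\eta(X)=\Pr(Y=1\mid X)$.
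The leading example is $Y=\ind\{X'b_0+\varepsilon\ge0\}$, where $\varepsilon$ has conditional median zero.
Given a function $\phi:\R\to\R$, the two criteria are
\begin{align*}
Q_0(b)&=\E\big[Y\,\ind\{X'b\ge0\}+(1-Y)\,\ind\{X'b<0\}\big],\\
Q_\phi(b)&=\E\big[Y\,\phi(X'b)+(1-Y)\,\phi(-X'b)\big].
\end{align*}
Both are maximized over a set $B\subset\R^d$.

We borrow the margin notation of the classification literature \citep[e.g.,][]{bartlett2006}.
In terms of the \emph{signed covariate} $W=(2Y-1)X$, which always equals $X$ or $-X$,
\begin{equation}\label{eq:signed}
Q_\phi(b)=\E[\phi(W'b)].
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Existence, Uniqueness, and Validity of the Surrogate Solution}

The following three assumptions are those of LLSW and carry the same numbers.

\begin{as}[Bayes Boundary]\label{as:bayes}
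The set $B$ is compact and contains a vector $b_0$ for which
\begin{enumerate}[(i)]
\item $\ind\{\eta(X)\ge1/2\}=\ind\{X'b_0\ge0\}$ a.s.;
\item each of the events $\{X'b_0>0\}$ and $\{X'b_0<0\}$ has positive probability.
\end{enumerate}
\end{as}

Thus the best prediction of $Y$ is a linear rule, and that rule is not constant.

\begin{as}[Surrogate Score Function]\label{as:surrogate}
The function $\phi:\R\to\R$ is strictly increasing and strictly concave, and $\phi'(0)$ exists and is positive.
\end{as}

An example is the logistic score $\phi=\log\Lambda$, where $\Lambda(u)=1/(1+e^{-u})$.

\begin{as}[Regularity Conditions]\label{as:regularity}\mbox{}
\begin{enumerate}[(i)]
\item The variable $\sup_{b\in B}\big(|\phi(X'b)|+|\phi(-X'b)|\big)$ is integrable.
\item $B$ is the closed ball of radius $R\in(0,\infty)$ about the origin.
\item If $v\in\R^d$ and $X'v=0$ a.s., then $v=0$.
\end{enumerate}
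\end{as}

We call two vectors \emph{parallel} when they are linearly dependent.\footnote{If ``parallel'' is reserved for nonzero multiples, Condition (T.1.1) only becomes stronger. The theorem therefore covers that reading too.}

\begin{thm}[LLSW, Theorem 1]\label{thm:main}
Under Assumptions \ref{as:bayes}--\ref{as:regularity}, $Q_\phi$ has exactly one maximizer $b_\phi$ on $B$.
Assume further that
\begin{enumerate}[(T.1.1)]
\item[(T.1.1)] $\Pr\big(\ind\{X'b_1\ge0\}\ne\ind\{X'b_2\ge0\}\big)>0$ for all nonparallel $b_1,b_2\in B$;
\item[(T.1.2)] $\ind\{X'b_\phi\ge0\}=\ind\{\eta(X)\ge1/2\}$ a.s.
\end{enumerate}
Then $b_\phi=cb_0$ for some $c>0$, and $b_\phi$ maximizes $Q_0$ on $B$.
\end{thm}

See Appendix \ref{sec:proof_main} for the proof.
Its main observation is that the hypotheses give three descriptions of one event of positive probability:
\begin{equation}\label{eq:event}
\{X'b_\phi<0\}=\{\eta(X)<1/2\}=\{X'b_0<0\}\qquad\text{up to null sets.}
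\end{equation}
The outer two descriptions determine the direction and sign of $b_\phi$.
The middle one shows that $b_\phi$ has the highest possible score.

\subsection{Comparison with the Original Proof}\label{sec:comparison}

LLSW assemble the theorem from two lemmas, proved in their Appendices A.1 and A.2.
Our existence argument is the same as theirs, and both proofs draw uniqueness from strict concavity of $\phi$.
There are three differences.
\begin{enumerate}[(1)]
\item \textbf{Uniqueness.}
LLSW write a concavity inequality for each value of $Y$, combine the two, and then recover strictness by examining two events.
With \eqref{eq:signed}, it suffices to note that one nonnegative variable has mean zero.
\item \textbf{Direction and sign.}
LLSW use two arguments by contradiction, the second of which compares the rule given by $b_0$ with its reflection.
We evaluate $c=x'b_\phi/x'b_0$ at one point.
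This excludes $c<0$ and $c=0$ together, and needs only $\Pr(X'b_0<0)>0$.
\item \textbf{Maximal score.}
LLSW rearrange $Q_0$, show that $b_0$ is optimal, and transfer optimality to $b_\phi$.
We apply the classical pointwise bound for the Bayes rule \citep[Chapter 2]{devroye1996} to $b_\phi$ itself.
This step uses (T.1.2) alone.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Primitive Sufficient Conditions}\label{sec:primitive}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Conditions (T.1.1) and (T.1.2) must be checked before the theorem can be applied.
This section shortens both verifications.

\subsection{A Support Condition for (T.1.1)}\label{sec:sufficient1}

\begin{as}[Local Full Support]\label{as:support}
For some open ball $O$ about the origin, $\Pr(X\in A)>0$ whenever $A\subseteq O$ is a Borel set of positive Lebesgue measure.
\end{as}

\begin{pp}[LLSW, Proposition 1]\label{pp:support}
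Assumption \ref{as:support} implies (T.1.1).
\end{pp}

See Appendix \ref{sec:proof_support} for the proof.
LLSW construct a point of disagreement by orthogonal projection, in two cases according to the sign of $b_1'b_2$.
Such a point exists simply because two independent linear equations can be solved.

\subsection{A Single-Index Condition for (T.1.2)}\label{sec:sufficient2}

Write $T=X'b_0$.
Assumptions \ref{as:surrogate} and \ref{as:regularity} already make $X$ integrable, as Appendix \ref{sec:proof_index} shows.

\begin{as}[Single Index]\label{as:index}\mbox{}
\begin{enumerate}[(i)]
\item $\eta(X)=h(T)$ a.s.\ for some measurable $h$.
\item $\E[X\mid T]=\gamma T$ a.s.\ for some $\gamma\in\R^d$.
\item Either $\|b_\phi\|<R$ or $(\gamma'b_\phi)\,b_0\in B$.
\end{enumerate}
\end{as}

In place of (ii) and (iii), LLSW ask that each $b\in\R^d$ admit a scalar $a_b$ with $\E[X'b\mid T]=a_bT$ and $a_bb_0\in B$.
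Taken literally, this cannot hold, because $b=tb_0$ forces $a_b=t$ and $B$ is bounded.
Restricted to $b\in B$, it implies (ii) and the second alternative in (iii).
The next result therefore contains their Proposition 2, also under the restricted reading.

\begin{pp}\label{pp:index}
Under Assumptions \ref{as:bayes}--\ref{as:regularity} and \ref{as:index}, $b_\phi=cb_0$ with $c=\gamma'b_\phi>0$.
Hence (T.1.2) and all conclusions of Theorem \ref{thm:main} hold, whether or not (T.1.1) does.
\end{pp}

See Appendix \ref{sec:proof_index} for the proof.
With $U=W'b_0$, it consists in checking that $\E[U]>0$ and
\begin{equation}\label{eq:chain}
\phi(0)\;<\;Q_\phi(b_\phi)\;\le\;Q_\phi(cb_0)\;\le\;\phi(0)+c\,\phi'(0)\,\E[U].
\end{equation}
The two ends give $c>0$, and the middle inequality gives $b_\phi=cb_0$ by uniqueness.
The first inequality comes from the derivative at the origin, which LLSW compute to exclude $c=0$.
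The last is the tangent bound for $\phi$, and it makes their separate argument for $c<0$ unnecessary.

\subsection{Examples and the Role of the Radius}\label{sec:examples}

Assumption \ref{as:index}(ii) holds for a centered elliptical vector with finite mean and nonsingular scatter matrix $\Sigma$, with $\gamma=\Sigma b_0/(b_0'\Sigma b_0)$.

Assumption \ref{as:index}(iii) holds for large $R$ if $0<\eta(X)<1$ a.s.\ and $\phi$ is bounded above, as the logistic score is.
To see this, write $u^-=\max\{-u,0\}$.
The constant $\kappa=\min_{\|v\|=1}\E[(W'v)^-]$ is then positive by Assumption \ref{as:regularity}(iii).
Concavity gives $\phi(u)\le\sup\phi-\phi'(0)u^-$, so
\[
\phi(0)\le Q_\phi(b_\phi)\le\sup\phi-\phi'(0)\,\kappa\,\|b_\phi\|.
\]
This bounds $\|b_\phi\|$ by a constant that does not depend on $R$.

Part (iii) cannot be dropped.
Take $\phi=\log\Lambda$, $X\sim N(0,\Sigma)$, $\eta(X)=\Lambda(2T)$, and $R=\|b_0\|>0$, where $\Sigma$ is nonsingular and $b_0$ is not one of its eigenvectors.
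For $0<a\le1$,
\[
\nabla Q_\phi(ab_0)=\E\big[\{\Lambda(2T)-\Lambda(aT)\}\,T\big]\,\gamma
\]
is a nonzero multiple of $\Sigma b_0$.
At a maximizer over $B$, however, the gradient must be a multiple of the maximizer.
So $b_\phi$ is not a positive multiple of $b_0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation and Root-$n$ Asymptotic Normality}\label{sec:estimation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Put $\ell(b)=\phi(W'b)$, and let $\E_n$ denote the average over $n$ observations.
Let $\widehat b$ be any measurable maximizer of $Q_n(b)=\E_n[\ell(b)]$ on $B$.
Matrix norms below are operator norms.

\begin{as}\label{as:asymptotic}\mbox{}
\begin{enumerate}[(i)]
\item The observations are independent copies of $(Y,X)$.
\item $\ell$ is twice continuously differentiable in $b$, and both $\sup_{b\in B}\|\nabla\ell(b)\|^2$ and $\sup_{b\in B}\|\nabla^2\ell(b)\|$ are integrable.
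\item $\|b_\phi\|<R$.
\item $H=\nabla^2Q_\phi(b_\phi)$ is negative definite.
\end{enumerate}
\end{as}

\begin{cl}[Root-$n$ Asymptotic Normality]\label{cl:normal}
Add Assumption \ref{as:asymptotic} to the hypotheses of Theorem \ref{thm:main} or of Proposition \ref{pp:index}.
Then, with $\Omega=\E[\nabla\ell(b_\phi)\nabla\ell(b_\phi)']$,
\[
\sqrt n\,(\widehat b-cb_0)\rightarrow_d N(0,H^{-1}\Omega H^{-1}).
\]
\end{cl}

See Appendix \ref{sec:proof_normal} for the proof.
It uses concavity to localize the estimator, so no separate consistency theorem is needed.
This device is classical \citep{fahrmeir1985,haberman1989,hjort1993}.

Parts (i), (ii), and (iv) follow from Assumption 5.1 of LLSW.
Part (iii) is not listed there, but their proof uses unconstrained first-order conditions, and the conclusion can fail without it.
Let $X=\pm1$ with equal probabilities, $\eta(X)=\Lambda(X)$, $\phi=\log\Lambda$, and $b_0=R=1$.
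Then $Q_\phi'(b)=\Lambda(1)-\Lambda(b)$, so $b_\phi=1$ and $-H=\Omega=\Lambda(1)\Lambda(-1)>0$.
All the other hypotheses hold, yet $\sqrt n\,(\widehat b-b_\phi)$ is never positive.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem 1 of LLSW follows from compactness, one midpoint comparison, and the single event in \eqref{eq:event}.
Under the single-index conditions, the chain \eqref{eq:chain} yields the same conclusions without a support or separation condition.
An interior maximizer can then be estimated at the root-$n$ rate with a normal limit.
We have not revisited the results of LLSW on variance estimation and the bootstrap.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section*{Appendix}
\section{Mathematical Proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

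(Unique maximizer)
The concave function $\phi$ is continuous on $\R$.
By Assumption \ref{as:regularity}(i) and dominated convergence, $Q_\phi$ is finite and continuous on the compact set $B$, so it has a maximizer.
If $b_1$ and $b_2$ are maximizers, then
\[
\phi\Big(\frac{W'b_1+W'b_2}{2}\Big)-\frac{\phi(W'b_1)+\phi(W'b_2)}{2}
\]
is nonnegative by concavity and has mean at most zero, because $(b_1+b_2)/2\in B$.
It therefore vanishes a.s., and strict concavity gives $W'(b_1-b_2)=0$ a.s.
Since $W=\pm X$, Assumption \ref{as:regularity}(iii) gives $b_1=b_2$.

\medskip\noindent
(Positive multiple)
By (T.1.2) and Assumption \ref{as:bayes}, the events $\{X'b_\phi<0\}$ and $\{X'b_0<0\}$ agree a.s.\ and have positive probability.
Their agreement makes $b_\phi$ and $b_0$ parallel, by (T.1.1).
Their intersection supplies a point $x$ with $x'b_\phi<0$ and $x'b_0<0$.
Hence $b_\phi=cb_0$ with $c=x'b_\phi/x'b_0>0$.

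\medskip\noindent
(Maximal score)
Given $X$, the integrand of $Q_0(b)$ has mean $\eta(X)$ if $X'b\ge0$ and $1-\eta(X)$ otherwise.
By (T.1.2), $b_\phi$ a.s.\ selects the larger of these two numbers.
So $Q_0(b)\le\E[\max\{\eta(X),1-\eta(X)\}]=Q_0(b_\phi)$ for every $b$.
\qed

\subsection{Proof of Proposition \ref{pp:support}}\label{sec:proof_support}

If $b_1$ and $b_2$ are linearly independent, the equations $x'b_1=1$ and $x'b_2=-1$ have a common solution.
The open cone $\{x:x'b_1>0>x'b_2\}$ is thus nonempty, and it meets $O$ in a nonempty open set.
By Assumption \ref{as:support}, $X$ falls in that set with positive probability, and there the two rules disagree.
\qed

\subsection{Proof of Proposition \ref{pp:index}}\label{sec:proof_index}

Put $k=\phi'(0)>0$, $c=\gamma'b_\phi$, and $U=(2Y-1)T$.
Concavity gives the tangent bound
\begin{equation}\label{eq:tangent}
\phi(u)\le\phi(0)+ku\qquad\text{for all }u\in\R.
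\end{equation}
Taking $u=-|X'b|$ and using Assumption \ref{as:regularity}(i) shows that $X'b$ is integrable for every $b$ in the ball $B$.
Hence $X$ is integrable.
Moreover, $\E[U]=\E[(2\eta(X)-1)T]>0$, because Assumption \ref{as:bayes} makes the last integrand a.s.\ nonnegative, and a.s.\ positive on the non-null event $\{T<0\}$.

We now verify \eqref{eq:chain}.
For $0<t\le1$, concavity places $\{\phi(tU)-\phi(0)\}/t$ between the integrable variables $\phi(U)-\phi(0)$ and $kU$.
By dominated convergence, its mean tends to $k\,\E[U]>0$ as $t\downarrow0$.
So $\phi(0)<Q_\phi(tb_0)\le Q_\phi(b_\phi)$ for small $t$, which is the first inequality.

Since $Y$ is binary, Assumption \ref{as:index}(i) says that $Y$ and $X$ are independent given $T$.
Assumption \ref{as:index}(ii) then gives $\E[W'b_\phi\mid Y,T]=cU$.
By the conditional Jensen inequality and \eqref{eq:tangent},
\[
\E[\phi(W'b_\phi)\mid Y,T]\le\phi(cU)\le\phi(0)+ckU\qquad\text{a.s.}
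\]
Thus $\phi(cU)$ is integrable, and taking means gives the other two inequalities in \eqref{eq:chain}.

The two ends of \eqref{eq:chain} show that $c>0$.
By Assumption \ref{as:index}(iii), $b_s=(1-s)b_\phi+s\,cb_0$ lies in $B$ for some $s\in(0,1]$.
Concavity and the middle inequality give $Q_\phi(b_s)\ge Q_\phi(b_\phi)$.
The maximizer is unique by the first paragraph of Appendix \ref{sec:proof_main}, so $b_s=b_\phi$, that is, $b_\phi=cb_0$.
Assumption \ref{as:bayes}(i) now gives (T.1.2), and the last paragraph of Appendix \ref{sec:proof_main} shows that $b_\phi$ maximizes $Q_0$.
\qed

\subsection{Proof of Corollary \ref{cl:normal}}\label{sec:proof_normal}

Assumption \ref{as:asymptotic}(ii) permits two differentiations under the expectation.
Since $b_\phi$ is an interior maximizer, $\E[\nabla\ell(b_\phi)]=0$, and also $\E[\nabla^2\ell(b_\phi)]=H$.
By the central limit theorem, $g_n=\nabla Q_n(b_\phi)$ satisfies $\sqrt n\,g_n\rightarrow_d N(0,\Omega)$.

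Let $K_n$ be the closed ball of radius $n^{-1/4}$ about $b_\phi$, with $n$ so large that $K_n\subset B$.
Then
\[
\rho_n:=\sup_{b\in K_n}\|\nabla^2Q_n(b)-H\|
\le\|\nabla^2Q_n(b_\phi)-H\|+\E_n\Big[\sup_{b\in K_n}\|\nabla^2\ell(b)-\nabla^2\ell(b_\phi)\|\Big].
\]
The first term on the right vanishes in probability by the law of large numbers.
The mean of the second tends to zero by dominated convergence.
Hence $\rho_n\rightarrow_p0$.

Let $\lambda>0$ be the smallest eigenvalue of $-H$.
For every $b$ on the boundary of $K_n$, Taylor's theorem gives
\[
\sqrt n\,\{Q_n(b)-Q_n(b_\phi)\}\le n^{1/4}\|g_n\|-\tfrac12(\lambda-\rho_n).
\]
The right side is negative with probability tending to one, and we work on that event.
By concavity, $Q_n\ge Q_n(b_\phi)$ on the segment from $b_\phi$ to $\widehat b$, so the segment cannot meet the boundary of $K_n$.
Thus $\widehat b$ is interior to $K_n$, and $\nabla Q_n(\widehat b)=0$.

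Put $\Delta=\widehat b-b_\phi$.
Integrating the Hessian along the segment gives
\[
\|g_n+H\Delta\|\le\rho_n\|\Delta\|.
\]
It follows that $(\lambda-\rho_n)\|\Delta\|\le\|g_n\|$, so $\Delta=O_p(n^{-1/2})$.
The last display then yields $\sqrt n\,\Delta=-H^{-1}\sqrt n\,g_n+o_p(1)$.
Since $b_\phi=cb_0$, Slutsky's lemma completes the proof.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2006)Bartlett, Jordan, and McAuliffe]{bartlett2006}
Bartlett, P.~L., M.~I. Jordan, and J.~D. McAuliffe (2006).
Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association} 101, 138--156.

\bibitem[Chang et~al.(2025)Chang, Park, and Yan]{chang2025}
Chang, Y., J.~Y. Park, and G.~Yan (2025).
Slope consistency of quasi-maximum likelihood estimator for binary choice models.
arXiv:2505.02327, version of March 2026.

\bibitem[Devroye et~al.(1996)Devroye, Gy{\"o}rfi, and Lugosi]{devroye1996}
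Devroye, L., L.~Gy{\"o}rfi, and G.~Lugosi (1996).
\emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Fahrmeir and Kaufmann(1985)]{fahrmeir1985}
Fahrmeir, L. and H.~Kaufmann (1985).
Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models.
\emph{Annals of Statistics} 13, 342--368.

\bibitem[Haberman(1989)]{haberman1989}
Haberman, S.~J. (1989).
Concavity and estimation.
\emph{Annals of Statistics} 17, 1631--1661.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and D.~Pollard (1993).
Asymptotics for minimisers of convex processes.
Preprint, available as arXiv:1107.3806.

\bibitem[Horowitz(1992)]{horowitz1992}
Horowitz, J.~L. (1992).
A smoothed maximum score estimator for the binary response model.
\emph{Econometrica} 60, 505--531.

\bibitem[Kim and Pollard(1990)]{kim1990}
Kim, J. and D.~Pollard (1990).
Cube root asymptotics.
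\emph{Annals of Statistics} 18, 191--219.

\bibitem[Li and Duan(1989)]{li1989}
Li, K.-C. and N.~Duan (1989).
Regression analysis under link violation.
\emph{Annals of Statistics} 17, 1009--1052.

\bibitem[Liu et~al.(2026)Liu, Liu, Sasaki, and Wan]{llsw}
Liu, N., Y.~Liu, Y.~Sasaki, and Y.~Wan (2026).
Root-$n$ asymptotically normal maximum score estimation.
arXiv:2604.13399.

\bibitem[Manski(1975)]{manski1975}
Manski, C.~F. (1975).
Maximum score estimation of the stochastic utility model of choice.
\emph{Journal of Econometrics} 3, 205--228.

\bibitem[Manski(1985)]{manski1985}
Manski, C.~F. (1985).
Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator.
\emph{Journal of Econometrics} 27, 313--333.

\bibitem[Ruud(1983)]{ruud1983}
Ruud, P.~A. (1983).
Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models.
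\emph{Econometrica} 51, 225--228.

\bibitem[Vijaykumar and Lazar Reich(2022)]{vijaykumar2022}
Vijaykumar, S. and C.~Lazar Reich (2022).
Classification as direction recovery: Improved guarantees via scale invariance.
arXiv:2205.08633.

\bibitem[Zhang(2004)]{zhang2004}
Zhang, T. (2004).
Statistical behavior and consistency of classification methods based on convex risk minimization.
\emph{Annals of Statistics} 32, 56--85.

\bibitem[Zhou et~al.(2022)Zhou, Koehler, Sur, Sutherland, and Srebro]{zhou2022}
Zhou, L., F.~Koehler, P.~Sur, D.~J. Sutherland, and N.~Srebro (2022).
A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models.
arXiv:2210.12082.

\end{thebibliography}
\end{document}
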